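\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\setminus}

\title{The Cyclic Translates Problem on Finite Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The cyclic translates problem asks how many words of $\Z_s^n$ can be chosen so that any two agree on some cyclic translate of a given set $B\subseteq\Z_n$. Chung, Graham, Frankl and Shearer conjectured in 1986 that for $s=2$ the answer is $s^{n-|B|}$. We prove this bound up to an absolute constant factor for all $n$, $B$ and $s$. We prove it exactly, for all $n$ and $B$, once $s$ exceeds an absolute constant. For $s=2$ we prove it exactly, for all $B$, whenever $n$ has no odd prime factor below an absolute constant. These results hold in every finite abelian group. The exact binary conjecture for general $n$ remains open.
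\end{abstract}

\maketitle

\section{The Cyclic Translates Problem}

Atkins \cite{At} solves the information flow problem on the full clock network by constructing a code in which any $r$ cyclically consecutive symbols determine all $r$ messages. If this window of consecutive symbols is replaced by an arbitrary set, the first obstacle to such a code is the subject of a conjecture of Chung, Graham, Frankl and Shearer \cite{CGFS}. Theorem~\ref{thm:constant} proves their conjecture up to a constant factor, and Theorem~\ref{thm:binary} proves it exactly for a set of lengths $n$ of positive density.

\begin{defn}
Let $G$ be a finite abelian group, let $B\subseteq G$ have size $t$, and let $s\ge2$. A set $\A\subseteq\Z_s^G$ is \emph{$B$-agreeing} if any two of its words coincide on some translate $B+g$. Let $v_s(G,B)$ be the largest value of $|\A|/s^{|G|}$ over such sets.
\end{defn}

Fixing the symbols on $B$ shows that $v_s(G,B)\ge s^{-t}$. The conjecture is that $v_2(\Z_n,B)=2^{-t}$. Equivalently (Proposition~\ref{prop:equiv}), a family of subsets of $\Z_n$ whose pairwise intersections each contain a translate of $B$ has at most $2^{n-t}$ members.

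To see the connection with information flow, let a source write a word of $\Z_s^G$ and let receiver $g$ read the symbols on $B+g$. If $s^t$ words can be told apart by every receiver, then each translate of this code contains at most one word of a $B$-agreeing set, and so $v_s(G,B)=s^{-t}$. Thus the conjecture says that sets of pairwise confusable words impose no restriction beyond the cut-set bound.

The conjecture is known when $B$ is an interval \cite{CGFS,FSS}. Russell \cite{Ru} reproved this case with a code built by Euclid's algorithm, and \cite[Proposition~2.4]{At} gives such a code over every $\Z_s$. Griggs and Walker \cite{GW} proved the analogue for ordinary translates, and the conjecture for infinitely many $n$ when $B$ is fixed. The case $t=3$ is in \cite{FGHK}. For general $B$, standard codes need an alphabet which grows with $t$, and a direct use of the local lemma loses a factor polynomial in $t$. Related theorems for families of graphs are in \cite{EFF,FH}.

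\begin{defn}
Let $\rho(g)=|B\sm(B+g)|$ and $I_r=\{g\in G:\rho(g)\le r\}$. The function $\rho$ is even and subadditive. We call $\rho(g-h)$ the \emph{distance} between $g$ and $h$, or between their translates, and we call $g+I_r$ a \emph{ball of radius $r$}.
\end{defn}

We show that there are absolute constants $C$, $K$ and $n_1$ such that:
\begin{itemize}
\item $v_s(G,B)\le Cs^{-t}$ for all $G$, $B$ and $s$ (Theorem~\ref{thm:constant});
\item $v_s(G,B)=s^{-t}$ if $s^{\rho(g)}\ge K$ whenever $B+g\ne B$, and in particular if $s\ge K$ (Theorem~\ref{thm:large});
\item $v_2(G,B)=2^{-t}$ if $|G|$ has no odd prime factor below $n_1$ (Theorem~\ref{thm:binary}).
\end{itemize}
We bound $v_s$ directly, and do not claim that the corresponding codes exist. The plan of approximating a family by a simpler one and then removing the error comes from the junta method \cite{DF,EKL}. Here the family has density only about $s^{-t}$, so the approximation must have small \emph{relative} error, uniformly in $t$. This is the content of Proposition~\ref{prop:local}.

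\begin{defn}
Let $\mu_q$ be the measure on subsets of a set $V$ which includes each point independently with probability $q$. Throughout, $p=1/s$ and $\mu=\mu_p$. A \emph{hypergraph} is an indexed family of subsets of $V$, called edges. Two families \emph{cross-intersect} if the intersection of any member of one with any member of the other contains an edge. For $F\subseteq V$, let $T(F)$ be the set of indices of edges contained in $F$, and write $T=T(F)$ when $F$ has law $\mu$. A \emph{quorum system} is an up-set $\T$ of sets of indices, any two of which (possibly equal) meet. It \emph{lives on} $S$ if its minimal members are subsets of $S$.
\end{defn}

\begin{prop}
\label{prop:equiv}
For the hypergraph $(B+g)_{g\in G}$, the number $v_s(G,B)$ is the maximum of $\Pr[T\in\T]$ over all quorum systems $\T$.
\end{prop}
\begin{proof}
This is the usual compression argument (compare \cite{CGFS}). The words whose zero set $F$ has $T(F)\in\T$ form a $B$-agreeing set. Conversely, let $\A$ be $B$-agreeing. Given a position and a nonzero symbol, change that symbol to $0$ in that position in every word for which the result is not already in $\A$. This preserves size and agreement, so we may assume that $\A$ is closed under changing symbols to $0$. Given $x,x'\in\A$, change $x$ to $0$ wherever it agrees with $x'$. The result agrees with $x'$ only at the common zeros of $x$ and $x'$, so these contain a translate. Hence the sets $T(F)$, for the zero sets $F$ of words of $\A$, generate a quorum system.
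\end{proof}

We use three published facts about up-sets $\A$ on a finite ground set.
\begin{itemize}
\item[(F1)] Under a product measure, up-sets are positively correlated, and so are down-sets \cite[Theorem~2.4]{Gr}.
\item[(F2)] $\mu_q(\A)$ is nondecreasing in $q$, and $\mu_{q^\gamma}(\A)\le\mu_q(\A)^\gamma$ for $\gamma\ge1$ \cite[Theorems~2.1 and~2.38]{Gr}.
\item[(F3)] For all $L,\eta>0$ there is an $M$ such that, if $\frac12\le q\le\frac34$ and $\frac{d}{dq}\mu_q(\A)\le L$, then $\mu_q(\A\triangle\mathcal J)\le\eta$ for some family $\mathcal J$ depending on at most $M$ points. This is Friedgut's junta theorem \cite{Fr} together with Russo's formula.
\end{itemize}

\section{Sparse Hypergraphs}

All hypergraphs in this section are finite. The first proof uses Rosenfeld's counting method \cite{Ro} and the usual eigenvalue argument.

\begin{prop}
\label{prop:mix}
Suppose that no edge is empty and that $\sum_{e\ni v}p^{0.9|e|}\le\lambda\le\frac1{20}$ for every point $v$. Let $y$ be uniform among the words of $\Z_s^V$ which vanish identically on no edge.
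\begin{itemize}
\item[(a)] Every nontrivial character $\chi$ has $|\E\chi(y)|\le\lambda$. If its support contains distinct points $v,v'$ such that no edge through $v$ meets an edge through $v'$, then $|\E\chi(y)|\le\lambda^2$.
\item[(b)] Cross-intersecting families of measures $a$ and $a'$ satisfy $aa'\le\lambda^2(1-a)(1-a')$.
\end{itemize}
\end{prop}
\begin{proof}
Let $N(U)$ count the words on $U$ which vanish on no edge inside $U$, and let $\beta=s^{0.9}$. By induction on $|U|$ we have $N(U)\ge\beta N(U\sm v)$ for $v\in U$, because
$$N(U)\ge sN(U\sm v)-\sum_{v\in e\subseteq U}N(U\sm e)\ge(s-\beta\lambda)N(U\sm v)$$
and $s^{0.1}\ge1+\lambda$. Let $v$ be in the support of $\chi$, and fix $y$ off $v$. The sum of $\chi(y)$ over the permitted values of $y_v$ is zero unless $y_v=0$ is the only forbidden value, in which case it has modulus $1$. This happens at most $\sum_{e\ni v}N(V\sm e)\le\lambda N(V)$ times. With two points it must happen at both, which occurs at most $\sum_{e\ni v,\,e'\ni v'}N(V\sm(e\cup e'))\le\lambda^2N(V)$ times.

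For (b), let $f$ and $f'$ indicate that the zero set of a word lies in the first and second family respectively. Then $\E f(x)f'(x+y)=0$ for uniform $x$. Expanding in characters and using (a) gives $aa'\le\lambda\sqrt{a(1-a)a'(1-a')}$.
\end{proof}

\begin{prop}
\label{prop:couple}
For each $L$ there is a $q\in(\frac12,\frac34]$ with the following property. If every edge has at least two points, and every point is in at most $Lj^2$ edges of size $j$ for each $j$, then cross-intersecting up-sets satisfy $\mu_q(\A)+\mu_q(\A')\le1$.
\end{prop}
\begin{proof}
Let $Z$ be uniform among the sets containing no edge, and let $X$ be an independent uniform subset of $V$. Put $F=X\cup Z$ and $F'=(V\sm X)\cup Z$. Since $F\cap F'=Z$, we have $\Pr[F\in\A]+\Pr[F'\in\A']\le1$.

Condition on $F\sm v$. Each edge-free subset $Z$ of $F\cup\{v\}$ now has probability proportional to $2^{|Z\sm v|}$. So each point is in $Z$ with probability at most $\frac23$, given the rest of $Z$, and $Z$ is stochastically dominated by $\mu_{2/3}$. By (F1), $Z\cup\{v\}$ is edge-free with probability at least
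$$c=\prod_{j\ge2}\big(1-(2/3)^{j-1}\big)^{Lj^2}>0.$$
Given this, $v\in Z$ with probability $\frac12$. Thus $\Pr[v\in F\mid F\sm v]\ge q$ for $q=\frac12+\frac c4$. Hence $F$, and likewise $F'$, stochastically dominates $\mu_q$.
\end{proof}

\begin{prop}
\label{prop:few}
There is a $c_0>0$ with the following property. Suppose that every edge has size $k$, every point is in at most $k$ edges, and $p^k\le c_0$. For each quorum system $\T$ there is a quorum system $\T'$, living on at most $k^7$ indices, such that every set $E$ of indices satisfies
$$\Pr[T\cap E\in\T\sm\T']\le p^{1.05k}.$$
\end{prop}
\begin{proof}
Put $\pi=p^k$, $\lambda=k\pi^{0.9}$ and $\delta=\pi^{0.6}$. Since $k\le\log_2(1/\pi)$, fixed powers of $k$ are negligible against fixed powers of $\pi$ when $c_0$ is small. Call a set $C$ of indices \emph{popular} if $\Pr[C\cup T\in\T]\ge\delta$. Discard the points in no edge. Let $b_v$ be the union of the edges which meet an edge through $v$, and let $C_v$ index the edges which meet $b_v$. Then $|b_v|\le k^4$ and $|C_v|\le k^5$.

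Suppose first that no $C_v$ is popular. Let $f$ be the function on $\Z_s^V$ indicating that the zero set $F$ has $T(F)\in\T$. Let $a=\E f$, and let $f_v$ be the conditional expectation of $f$ given the symbols on $b_v$. Since $T\sm C_v$ is independent of these symbols, $0\le f_v\le\delta$, and so $a\le\delta$. The sets $b_v$ can be split into at most $k^8$ classes of pairwise disjoint sets. For one class let $g=\sum(f_v-a)$ and $\sigma^2=\E g^2=\E fg\le a$. The summands are independent, so H\"older's inequality gives
$$\sigma^8\le a^3\,\E g^4\le a^3(3\sigma^4+\delta^2\sigma^2)\le4a^3\delta\sigma^2.$$
Thus $\sigma^2\le2a\delta^{1/3}$. The nontrivial characters supported inside some $b_v$ therefore carry Fourier weight at most $2k^8a\delta^{1/3}$. The second bound of Proposition~\ref{prop:mix}(a) applies to all other nontrivial characters. Expanding $\E f(x)f(x+y)=0$ gives $a^2\le2\lambda k^8a\delta^{1/3}+\lambda^2a$. So $a\le\pi^{1.05}$, and we can take $\T'=\emptyset$.

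Now suppose that $C_0$ is a popular set among the $C_v$. For an edge $e$, let $N_e$ index the edges meeting $e$, so that $|N_e|\le k^2$. Let $\T'$ be generated by the popular subsets of the sets $N_e$ with $e\in C_0$. If two such subsets $C,C'$ were disjoint, then the families
$$\{C\cup T\in\T,\ T\cap C'=\emptyset\}\quad\mbox{and}\quad\{C'\cup T\in\T,\ T\cap C=\emptyset\}$$
would cross-intersect. Each has measure at least $\delta-k^2\pi>\lambda$, contrary to Proposition~\ref{prop:mix}(b). So $\T'$ is a quorum system.

The event that $T\cap E$ is in $\T$ and misses $C_0$ cross-intersects $\{C_0\cup T\in\T\}$, so it has probability at most $\lambda^2/\delta=k^2\pi^{1.2}$. Next condition on $e\in T$, where $e\in C_0$, and let $J$ be the union of the edges in $N_e$. At most $k^4$ other edges meet $J$. They are disjoint from $e$, so one of them is in $T$ with probability at most $k^4\pi$. The edges missing $J$ are independent of $F\cap J$. If $T\cap E\notin\T'$, then $T\cap E\cap N_e$ is not popular, so the edges missing $J$ complete it to a member of $\T$ with probability at most $\delta$. The total error is at most
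$$k^2\pi^{1.2}+k^5\pi(k^4\pi+\delta)\le\pi^{1.05}.$$
\end{proof}

\section{General Sets of Translates}

In this section the hypergraph is $(B+g)_{g\in G}$, with $B\ne\emptyset$. We first show that a ball is large only when $B$ is nearly periodic. The averaging argument is that of \cite{CS}.

\begin{lem}
\label{lem:periodic}
Suppose that $r\ge1$ and $|I_r|\ge24r$. Let $H_r$ be the subgroup generated by $I_r$, and let $Q_r$ be the union of the cosets of $H_r$ which have more than half of their points in $B$. Then $|B\triangle Q_r|\le2r$.
\end{lem}
\begin{proof}
Let $X$ range over the intersections of $B\triangle Q_r$ with the cosets of $H_r$. Then $|X|\le|H_r|/2$, and $\rho(h)=\sum_X|X\sm(X+h)|$ for $h\in H_r$. Since $\sum_h|X\cap(X+h)|=|X|^2$, the average of $|X\sm(X+h)|$ over any set of at least $2|X|$ elements $h$ is at least $|X|/2$.

Let $j=\lfloor2|X|/|I_r|\rfloor$. We claim that the sum of $3j+1$ copies of $I_r$ has at least $2|X|$ elements. Either it equals $H_r$, or the Cayley graph generated by $I_r$ has a geodesic of length $3j$ from $0$. In the second case every third vertex of the geodesic gives one of $j+1$ disjoint translates of $I_r$ in the sum. This proves the claim, and so
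$$|X|/2\le(3j+1)r\le r+|X|/4.$$
Hence $2|X|\le8r\le|I_r|$ for every $X$. Averaging over $I_r$ now gives $\sum_X|X|/2\le r$.
\end{proof}

\begin{defn}
\label{defn:split}
Let $Q$ be a union of cosets of a subgroup $H$. Put $P=B\sm Q$, $W=Q\sm B$, $k=|P|$ and $l=|W|$, so that $|Q|=t+l-k$. For $F\subseteq G$ put
$$D=Q\sm F,\qquad E_D=\{h\in H:D\subseteq W+h\},\qquad T_1=\{h\in H:P+h\subseteq F\}.$$
Then $T\cap H=E_D\cap T_1$, and $D$ is independent of $T_1$.
\end{defn}

Let $\T$ live on $H$, and call $D$ \emph{relevant} if $E_D\in\T$. Every nonempty $D$ has $|E_D|\le l$. If some nonempty $D_0$ is relevant, then each relevant $D$ lies in $W+h$ for some $h\in E_{D_0}$. It follows that the sets $E_D$, for nonempty relevant $D$, lie in one set of at most $l^3$ indices. It also follows that
\begin{equation}
\label{eq:relevant}
\Pr[D\mbox{ is relevant}]\le(l+1)p^{|Q|-l}=(l+1)p^{t-k}.
\end{equation}

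\begin{prop}
\label{prop:local}
For each $\eps>0$ there are $r_0$ and $s_0$, depending only on $\eps$, with the following property. For each quorum system $\T$ there is a quorum system $\T'$, living on a ball of radius $r_0$, such that $\Pr[T\in\T\sm\T']\le\eps p^t$. If $s\ge s_0$ and the translates of $B$ are distinct, then $\T'$ can be taken to live on a single index.
\end{prop}
\begin{proof}
Say that replacing $\T$ by $\T'$ \emph{costs} $p^{-t}\Pr[T\in\T\sm\T']$. We use three kinds of replacement. In the last two, $\T$ lives on $H$, as in Definition~\ref{defn:split}.
\begin{itemize}
\item[(i)] If $\T$ lives on $m$ indices, keep only the minimal members of diameter at most $L$, for an integer $L\ge0$. These meet pairwise, so the result lives on a ball of radius $2L$. The cost is at most $m^2p^{L+1}$.
\item[(ii)] If $p^k\le c_0$, apply Proposition~\ref{prop:few} to $(P+h)_{h\in H}$, and use it with $E=E_D$. The result lives on at most $k^7$ indices. By \eqref{eq:relevant}, the cost is at most $(l+1)p^{k/20}$.
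\item[(iii)] Keep only the minimal members inside the set of at most $l^3$ indices described above. This loses only sets $F$ with $D=\emptyset$, so the cost is at most $p^{l-k}$.
\end{itemize}

Suppose that $\T$ lives on a ball of radius $r$, where $r$ is a large power of $2$. After translation this ball is $I_r$. If $|I_r|<24r$, apply (i) with $L=r/4$. Otherwise take $H=H_r$ and $Q=Q_r$, so that $k+l\le2r$. If $k\ge r/10$, apply (ii) and then (i) with $L=r/4$. If $k<r/10$ and $l\ge r/5$, apply (iii) and then (i) with $L=r/4$. In the remaining case $\rho(h)\le k+l<r/2$ for all $h\in H$, and we do nothing.

In every case the radius is halved at a cost of at most $r^{O(1)}2^{-r/200}$. Start from any $r\ge t$, for which $I_r=G$, and stop at a large constant $r_0$. The total cost is at most $\eps/2$.

For the last claim take one further step, with $r=r_0$. If $|I_r|\ge24r$, then $k+l\ge1$ because the translates are distinct. Apply (ii) if $k\ge1$ and (iii) if $k=0$. In all cases the system now lives on boundedly many indices, and we apply (i) with $L=0$. The extra cost tends to $0$ as $s\to\infty$.
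\end{proof}

\begin{prop}
\label{prop:exact}
There are $\eps_0,c_1>0$ with the following property. Suppose either that $p^{\rho(g)}\le c_1$ for all $g\ne0$, or that $s=2$ and $\rho(g)\ge2$ for all $g\ne0$. If a quorum system satisfies $\Pr[T\in\T,\ g_0\notin T]\le\eps_0p^t$ for some $g_0$, then $\Pr[T\in\T]\le p^t$.
\end{prop}
\begin{proof}
Take $g_0=0$. For $Z\subseteq B$ let
$$\G_Z=\{A\subseteq G\sm B:T(A\cup(B\sm Z))\in\T\},$$
and write $\mu(\G_\emptyset)=1-\eps$. We may assume that $\eps\le\eps_0\le\frac18$. It suffices to show that $\Pr[T\in\T,\ 0\notin T]\le\eps p^t$.

Let $\W$ consist of the nonempty sets $W_r=Q_r\sm B$, over those $r$ with $|I_r|\ge24r$. Distinct members of $\W$ have distinct sizes. Indeed, suppose that $r<r'$ and $|W_{r'}|=|W_r|\le2r$. A coset of $H_r$ which meets $W_{r'}$ lies in $Q_{r'}$, so it has at most $2r<|H_r|/2$ points outside $B$. It therefore lies in $Q_r$, which gives $W_{r'}\subseteq W_r$.

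By (F1), a random set contains no member of $\W$ with probability at least $\prod_{j\ge1}(1-2^{-j})>\frac14$. Let $\A$ be the up-set generated by the members of $\G_\emptyset$ which contain no member of $\W$. A set outside $\A$ which contains no member of $\W$ is outside $\G_\emptyset$. So (F1) gives $1-\mu(\A)\le4\eps$.

Call a translate $e\ne B$ a \emph{survivor} if it contains no member of $\W$. For $Z\ne\emptyset$, the families $\A$ and $\G_Z$ cross-intersect in the hypergraph of the sets $e\sm B$, where $e$ ranges over the survivors disjoint from $Z$. We claim that, among the survivors within distance $r$ of $B$, at most $24r^2$ contain any given point outside $B$, and $B\sm e$ takes at most $24r^2$ values. There are three cases.
\begin{itemize}
\item If $|I_r|<24r$, this is clear.
\item If $W_r\ne\emptyset$, a survivor $B+h$ with $h\in I_r$ has $W_r\cap(W_r+h)\ne\emptyset$. There are at most $4r^2$ such $h$.
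\item If $W_r=\emptyset$, these translates have the form $Q_r\cup(P+h)$ with $|P|\le2r$. Each point outside $B$ is in at most $2r$ of them, and $B\sm e=P$ for all but $4r^2$ of them.
\end{itemize}

Let $r(Z)$ be the least distance from $B$ to a survivor disjoint from $Z$. If there is none, then $\G_Z=\emptyset$. By the claim, the set $Z=B\sm F$ is nonempty and has $r(Z)=r$ with probability at most $24r^2p^{t-r}$. If $p^r\le c_1$ and $c_1$ is small, then $\sum_{j\ge r}24j^2p^{0.9j}\le p^{0.8r}\le\frac1{20}$. Proposition~\ref{prop:mix}(b) then gives $\mu(\G_Z)\le8\eps p^{1.6r}$. For small $c_1$, these sets $Z$ contribute at most
$$\eps p^t\sum_{r:\,p^r\le c_1}192r^2p^{0.6r}\le\tfrac12\eps p^t.$$

Other sets $Z$ occur only under the second hypothesis, and they have total probability $O(2^{-t})$. Proposition~\ref{prop:couple} gives $\mu_q(\G_Z)\le1-\mu_q(\A)\le4\eps$ for an absolute $q>\frac12$. By (F2), $\mu(\G_Z)\le(4\eps)^\gamma$ for an absolute $\gamma>1$. So these sets also contribute at most $\frac12\eps p^t$ when $\eps_0$ is small.
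\end{proof}

\begin{thm}
\label{thm:large}
There is an absolute constant $K$ such that $v_s(G,B)=s^{-t}$ whenever $s^{\rho(g)}\ge K$ for all $g$ with $B+g\ne B$. In particular, equality holds for all $G$ and $B$ when $s\ge K$.
\end{thm}
\begin{proof}
If $B$ has stabiliser $H$, regard each word as a word on $G/H$ over an alphabet of size $s^{|H|}$. This preserves $v_s$, $s^t$ and $s^{\rho(g)}$, so we may assume that the translates are distinct. Apply Proposition~\ref{prop:local} with $\eps=\eps_0$, and take $K>\max(s_0^{r_0},1/c_1)$. Then either $s\ge s_0$ or $I_{r_0}=\{0\}$. In both cases $\T'$ lives on a single index, and Proposition~\ref{prop:exact} applies.
\end{proof}

\begin{thm}
\label{thm:constant}
There is an absolute constant $C$ such that $v_s(G,B)\le Cs^{-t}$ for all $G$, $B$ and $s\ge2$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:large} we may assume that $s<K$. Apply Proposition~\ref{prop:local} with $\eps=1$. If $|I_{r_0}|<24r_0$, then $\Pr[T\in\T']\le24r_0p^t$. Otherwise Lemma~\ref{lem:periodic} and \eqref{eq:relevant} give $\Pr[T\in\T']\le(2r_0+1)K^{2r_0}p^t$.
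\end{proof}

\section{Analysis of the Ordered Case}

From now on $s=2$. We identify sets with binary words and write $\oplus$ for their sum. Unless stated otherwise, $\Gamma$ is a totally ordered abelian group, $P\subseteq\Gamma$ has finite size $k\ge1$, and the edges are some of the translates of $P$. The \emph{top} of an edge is its largest point, and the distance between edges $e,e'$ is $|e'\sm e|$.

\begin{defn}
A \emph{code} is a $k$-dimensional subspace $U\subseteq\Z_2^\Gamma$ whose restriction to each edge $e$ is a bijection onto $\Z_2^e$.
\end{defn}

Each edge is contained in exactly one member of each coset of a code. Codes were constructed in \cite{GW}. We need to prescribe one codeword.

\begin{lem}
\label{lem:code}
Every set $y$ which meets every edge belongs to a code.
\end{lem}
\begin{proof}
We need vectors $\phi(v)\in\Z_2^k$, with first coordinate $y_v$, which form a basis on each edge. The case $k=1$ is trivial, and by compactness we may assume that there are finitely many edges. Choose the vectors in increasing order of $v$, keeping those on each edge independent. The point $v$ has a different position in each edge through it. So $\phi(v)$ must avoid at most one subspace $L_j$ of each codimension $j=1,\dots,k$.

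Let $A$ be the set of vectors with first coordinate $y_v$. If there is no $L_1$, then at most $2^{k-1}-1<|A|$ vectors are excluded. Otherwise $A\ne L_1$, since $y$ meets the edge with top $v$. Hence $|A\sm L_1|\ge2^{k-2}$. The other subspaces contain at most $\sum_{j=2}^{k-1}2^{k-j-1}<2^{k-2}$ vectors outside $L_1$, so a choice remains.
\end{proof}

\begin{lem}
\label{lem:colour}
Suppose that every other edge is at distance at least $2$ from the edge $e$. Then the points outside $e$ can be coloured red and blue so that every other edge contains both colours.
\end{lem}
\begin{proof}
By compactness, assume that there are finitely many edges, and at least two. Either the last edge or the first is not $e$, and it has a point in no other edge. Remove that edge, colour by induction, and then recolour that point if necessary.
\end{proof}

Given this colouring and a set $x\supseteq e$, let $x^*$ consist of $e$ and the red points outside $x$. Then $x^*$ contains no blue point, and so no edge except $e$. Also $x\oplus x^*$ misses $e$ and contains every red point.

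\begin{prop}
\label{prop:holes}
Let $\D$ be a finite down-set of subsets of $\Gamma$ such that the union of any two members lies in a translate of $P$. If no translate of $P$ belongs to $\D$, then $|\D|\le2^k-1$.
\end{prop}
\begin{proof}
Take all translates as edges, and suppose that $|\D|\ge2^k$. Let $D_0$ be maximal in $\D$. For $Z\subseteq D_0$, the set $y=\Gamma\sm Z$ meets every edge. Take $\phi$ as in the proof of Lemma~\ref{lem:code}. The map $D\mapsto\sum_{v\in D}\phi(v)$ is injective on $\D$, so it is a bijection onto $\Z_2^k$. Its first coordinate gives $\sum_{D\in\D}(-1)^{|D\sm Z|}=0$. Multiply by $(-1)^{|Z|}$ and sum over $Z\subseteq D_0$. Only $D=D_0$ contributes, and we obtain $\pm2^{|D_0|}=0$.
\end{proof}

\begin{prop}
\label{prop:gap}
There is an absolute $\gamma_0>0$ with the following property. Suppose that there are finitely many edges, at distance at least $2$ from each other, and that each has fewer than $24j$ edges within distance $j$ for every $j\ge1$. Then a quorum system containing no singleton has $\Pr[T\in\T]\le(1-\gamma_0)2^{-k}$.
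\end{prop}
\begin{proof}
Let $\F=\{x:T(x)\in\T\}$, and assume that $\mu(\F)\ge2^{-k-1}$. Take a member of $\T$ of least diameter $a$. Every member meets it, and contains an edge at distance at least $a/2$ from the common edge. Hence $\frac12\le24a\sum_{j\ge a/2}24j2^{-j}$, so $a=O(1)$. It follows that $\F$ has a minimal member $X$ with $|X|=k+O(1)$. Let $v=\max X$, and let $e\subseteq X$ be the edge with top $v$. This is the only edge in $X$ through $v$.

The set $y=(X\sm v)\oplus X^*$ meets every edge, so it belongs to a code $U$. Call $x$ \emph{special} if $T(x)=T(X\sm v)$ and $T(x\oplus y)=\{e\}$. In that case neither $x$ nor $x\oplus y$ is in $\F$. The other members of $x\oplus U$ contain no edge of $T(X)$, so they are not in $\F$ either. Each coset contains at most one special set and at most one member of $\F$. Therefore
$$\mu(\F)\le2^{-k}-\Pr[x\mbox{ is special}].$$

Let $Y_1$ be the union of $X$ and the edges within distance $r_1$ of $e$. Form $Y$ from $Y_1$ by adding one blue point from each edge $e'\ne e$ within distance $r_2$ of $e$. Condition on $x$ agreeing with $X\sm v$ on $Y$. Then $x\oplus y$ agrees with $X^*$ on $Y$, and $x$ is special unless $x$ or $x\oplus y$ contains an unwanted edge.

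An unwanted edge of $x$ meets $Y$ only inside $X\sm v$. So it is at some distance $j>r_1$ from $e$, and has at least $j-|X\sm e|$ points outside $Y$. An unwanted edge of $x\oplus y$ avoids the blue points of $Y$. So it is at some distance $j>r_2$, and has at least $j-|Y_1\sm e|$ points outside $Y$. The conditional probability that $x$ is not special is at most
$$\sum_{j>r_1}24j\,2^{|X\sm e|-j}+\sum_{j>r_2}24j\,2^{|Y_1\sm e|-j}.$$
Choose first $r_1$ and then $r_2$ as absolute constants which make this at most $\frac12$. Then $|Y|=k+O(1)$, and $x$ is special with probability at least $2^{-|Y|-1}$.
\end{proof}

Suppose that the least prime factor of $|G_i|$ tends to infinity, for finite abelian groups $G_i$. Their ultraproduct $G^*$ along a nonprincipal ultrafilter is torsion-free, so it can be totally ordered. Below, limits and the words ``almost all $i$'' refer to this ultrafilter.

\begin{prop}
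\label{prop:bounded}
For $k\ge2$ and $\eta>0$ there are $\gamma>0$ and $N$ with the following property. Let $G$ be a finite abelian group whose order has no prime factor below $N$. Let the edges be some translates of a $k$-set $P\subseteq G$, and let $\T$ be a quorum system. Then:
\begin{itemize}
\item[(a)] $\Pr[T\in\T]\le(1+\eta)2^{-k}$;
\item[(b)] if distinct edges are at distance at least $2$ and $\Pr[T\in\T]\ge(1-\gamma)2^{-k}$, then $\Pr[T\in\T,\ e\notin T]\le\eta2^{-k}$ for some edge $e$.
\end{itemize}
\end{prop}
\begin{proof}
Take a sequence of counterexamples with $N\to\infty$ and $\gamma\to0$, and let $\F_i=\{x:T(x)\in\T_i\}$. For finite $J\subseteq G^*$ and $x\subseteq J$, let $f_J(x)$ be the limit of the conditional measure of $\F_i$ given the pattern $x$ on $J$. Choose an increasing sequence of sets $J$ along which $\|f_J\|_2$ tends to its supremum. Let $\Gamma$ be the countable subgroup generated by these sets and $P$. Martingale convergence gives a function $f:2^\Gamma\to[0,1]$ such that $f_J$ is the conditional expectation of $f$ for every finite $J\subseteq G^*$. It is increasing in each coordinate, and $\E f=\lim\mu(\F_i)$. We use the edges which lie in $\Gamma$, and we ignore null sets.

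\emph{Step 1. For each fixed $w\subseteq\Gamma$, if $f(x)f(x\oplus w)>0$ then $x\cap(x\oplus w)$ contains an edge.}
Otherwise, for some $\delta>0$, with positive probability both values are at least $\delta$ and there is no common edge. This event has conditional probability at least $0.999$ given some pattern $x_0$ on a finite set $J$. Let $\partial J$ be the finite set of points $u$ such that $e\sm J=\{u\}$ for some edge $e$. Extend the patterns $x_0$ and $x_0\oplus(w\cap J)$ to $\partial J$ in complementary ways. By Markov's inequality, we can do so in such a way that $f<\delta$ has conditional probability at most $0.01$ given either pattern.

Let $\A_i$ and $\A_i'$ be the restrictions of $\F_i$ to these two patterns. A common edge cannot lie in $J$ or meet $\partial J$, so it has at least two unrestricted points. Proposition~\ref{prop:couple} gives $\mu_q(\A_i)+\mu_q(\A'_i)\le1$, with $q>\frac12$ depending only on $k$.

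At some $q_i\in[\frac12,q]$ the derivative of the measure of $\A_i$ is at most $1/(q-\frac12)$. By (F3), $\mu_{q_i}(\A_i\triangle\mathcal J_i)\le\delta/1000$ for some $\mathcal J_i$ depending on a bounded set of points. Call a pattern on these points \emph{good} if $\A_i$ has conditional uniform measure at least $\delta/2$. By Markov's inequality, the good patterns have uniform measure at least $0.97$ for almost all $i$. They form an up-set, so both lower bounds persist under $\mu_{q_i}$. The good patterns outside $\mathcal J_i$ thus have $\mu_{q_i}$-measure at most $0.002$. Hence $\mu_q(\A_i)\ge\mu_{q_i}(\A_i)\ge0.96$. The same holds for $\A_i'$, a contradiction.

\emph{Step 2. Proof of (a).}
Let $U$ be a code. By Step~1, $f$ is nonzero on at most one member of each coset. So $\E f\le2^{-k}$, which proves (a). In (b) we have $\E f=2^{-k}$. Hence $f$ is the indicator of an up-set $\F$, and for every code, almost every coset contains exactly one member of $\F$. It suffices to find an edge contained in almost every member of $\F$.

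\emph{Step 3. For some $v$, the following family $\X$ has positive measure: the sets $x\in\F$ such that $x\sm v\notin\F$ and every edge in $x$ through $v$ has top $v$.}
Since $f$ is not constant, there is a $v_0$ such that $x\in\F$ and $x\sm v_0\notin\F$ with positive probability. From any point, allow a move to the top of any edge in $x$ through that point, provided that the top is larger. Such an edge has $j$ points above the current point, and there is at most one candidate for each $j=1,\dots,k-1$. These points are disjoint for successive moves. So the expected number of paths of $m$ moves from $v_0$ is at most $(\sum_{j=1}^{k-1}2^{-j})^m$, and almost surely only finitely many points can be reached. Delete them from $x$ in decreasing order, ending with $v_0$. Some deletion, of a point $v$, takes us out of $\F$. Just before it, every edge through $v$ in the remaining set has top $v$. There are countably many possible deletion sequences, so Step~3 follows.

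\emph{Step 4. The translate $e$ with top $v$ is an edge contained in every $x\in\X$. If $w$ misses $e$ and meets every other edge, then every $x\in\X$ has $x\oplus w\in\F$ and $(x\oplus w)\sm v\notin\F$.}
Let $U$ be a code and let $x\in\X$. Then $(x\sm v)\oplus u\in\F$ for some nonzero $u\in U$. By Step~1, this set shares an edge with $x$. As $u$ meets every edge, the shared edge passes through $v$. So it is $e$, and $u\cap e=\{v\}$. By Lemma~\ref{lem:code} we can choose $U$ to contain $w\cup\{v\}$, and then $u=w\cup\{v\}$. Thus $x\oplus w\in\F$. Also $(x\oplus w)\sm v=x\oplus u$ lies in the coset of $x$, so it is not in $\F$.

\emph{Step 5. Proof of (b).}
Colour the points as in Lemma~\ref{lem:colour}. Let $J$ be the union of the edges through $v$. Choose a pattern $x_0$ on $J$ such that the part $\X_0$ of $\X$ with this pattern has positive measure. Let $w$ agree with $x_0\oplus x_0^*$ on $J$ and contain every point outside $J$. Since $x_0^*$ contains no edge except $e$, Step~4 gives $\X_0\oplus w\subseteq\X$. For each point $u\notin J\cup\partial J$, Step~4 applies also to $w\sm u$, and gives $\X_0\oplus\{u\}\subseteq\X_0$. By the zero--one law, $\X_0$ contains almost every set with some fixed pattern $x_1$ on $J_1=J\cup\partial J$.

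Repeat the construction of $w$ with $J_1$ and $x_1$. This shows that $\F$ contains almost every set with the pattern $x_1^*\cap J_1$ on $J_1$. Given $x\in\F$, consider the set which has this pattern on $J_1$ and is complementary to $x$ elsewhere. It has the form $x\oplus w'$ for one of finitely many $w'$. By Step~1 it shares an edge with $x$, and this edge can only be $e$.
\end{proof}

\section{The Binary Alphabet}

The code for the full clock network disposes of the cases excluded from Proposition~\ref{prop:exact}. The following reduction is a form of Plotkin's $(u\,|\,u+v)$ construction.

\begin{prop}
\label{prop:lift}
Let $H=\langle d\rangle$ and $0<a<|H|$. Suppose that each coset of $H$ is disjoint from $B$, contained in $B$, or meets $B$ in a progression of length $a$ and difference $d$. If $v_2(G/H,B')=2^{-|B'|}$ for all $B'$, then $v_2(G,B)=2^{-t}$.
\end{prop}
\begin{proof}
By \cite{Ru} or \cite[Proposition~2.4]{At}, there is an $a$-dimensional subspace $V_a$ of $\Z_2^H$ in which no nonzero word vanishes on $a$ cyclically consecutive positions. Extend it to a complete flag $V_0\subset V_1\subset\dots\subset V_{|H|}$. Choose coset representatives, and so identify $\Z_2^G$ with $V_{|H|}^{G/H}$. Let $B_1$ be the set of cosets which meet $B$, and $B_2$ the set of those inside $B$.

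Consider the words of a $B$-agreeing set which lie in one coset of $V_j^{G/H}$. Subtract one of them and reduce modulo $V_{j-1}^{G/H}$. The resulting binary words on $G/H$ are $B_2$-agreeing, and they are $B_1$-agreeing if $j\le a$. Multiplying over $j$ gives
$$v_2(G,B)\le2^{-a|B_1|-(|H|-a)|B_2|}=2^{-t}.$$
\end{proof}

\begin{thm}
\label{thm:binary}
There is an absolute constant $n_1$ such that $v_2(G,B)=2^{-|B|}$ for every $B\subseteq G$, whenever $|G|$ has no odd prime factor below $n_1$.
\end{thm}
\begin{proof}
Suppose not. For each $i$, choose a smallest group $G_i$ whose order has no odd prime factor below $i$ and which has a counterexample $(B_i,\T_i)$. We suppress the index $i$ where possible. Proposition~\ref{prop:lift} applies to any element $d$ of order $2$, and to any $d\ne0$ with $\rho(d)\le1$. So $|G|$ is odd, and $\rho(g)\ge2$ for all $g\ne0$. By Proposition~\ref{prop:exact},
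\begin{equation}
\label{eq:far}
\Pr[T\in\T,\ g\notin T]>\eps_0\,2^{-t}\qquad\mbox{for all }g\in G.
\end{equation}
For any fixed $\eps<\eps_0/2$, Proposition~\ref{prop:local} gives a fixed radius $R$ and a system $\T'$ which, after translation, lives on $I_R$. We have $\Pr[T\in\T']>(1-\eps)2^{-t}$, and by \eqref{eq:far} the system $\T'$ contains no singleton. There are two cases.

\emph{Case 1: some fixed $r$ has $|I_r|\ge24r$ for almost all $i$.}
Use Definition~\ref{defn:split} with $Q=Q_r$, and with $H$ the stabiliser of $Q$. We may assume that $k$ and $l$ do not depend on $i$, and we choose $\eps$ small in terms of them. The group $H$ is nontrivial, so $|H|\to\infty$. Each $g\notin H$ has $\rho(g)\ge|H|-2r$. Hence $\T'$ lives on $H$ for almost all $i$.

If $l=0$, then the edges $P+h$ with $h\in H$ are at distance at least $2$ from each other. So $k\ge2$, and $\Pr[T_1\in\T']>(1-\eps)2^{-k}$. Proposition~\ref{prop:bounded}(b), with $\eta=\eps_0/2$, contradicts \eqref{eq:far}.

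If $l\ge1$, fix $T_1$ and let $\D=\{D\subseteq Q:E_D\cap T_1\in\T'\}$. This is a down-set of at most $l2^l$ sets, and it is empty unless $T_1\in\T'$. The union of any two members lies in a translate of $W$. For almost all $i$ the translates of $W$ are distinct, and then none belongs to $\D$, because $\T'$ contains no singleton. Proposition~\ref{prop:holes}, applied in $G^*$, shows that $|\D|\le2^l-1$ for every $T_1$ and almost all $i$. Therefore
$$\Pr[T\in\T']\le2^{-|Q|}(2^l-1)\Pr[T_1\in\T']\le(1-2^{-l})(1+\eps)2^{-t}.$$
The last step uses Proposition~\ref{prop:bounded}(a) if $k\ge2$, and is immediate if $k\le1$. For small $\eps$ this is a contradiction.

\emph{Case 2: every fixed $r$ has $|I_r|<24r$ for almost all $i$.}
Take $\eps<\gamma_0$, and work in $G^*$. Two independent elements of $I_R$ would give $|I_{2mR}|\ge(m+1)^2$ for all $m$, which is impossible. So $I_R$ generates an infinite cyclic group $\Z d$, and $\rho(d)$ is finite.

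On each coset of $\Z d$, the set $B$ gives a two-way infinite binary sequence. In total these sequences have $\rho(d)$ changes from $0$ to $1$ and the same number from $1$ to $0$. So finitely many are nonconstant, and each has constant tails, of type $(0,0)$, $(0,1)$, $(1,0)$ or $(1,1)$. The types $(0,1)$ and $(1,0)$ occur equally often. They do occur, since otherwise $\rho$ would be bounded on $\Z d$.

We can therefore truncate the tails of the nonconstant sequences, leaving them very long, and concatenate the results so that adjacent tails match and the two outer tails are $0$. This gives a finite set $P\subseteq\Z$. After deleting the points which are in all edges or in none, the hypergraphs $(P+j)_{jd\in I_R}$ and $(B+g)_{g\in I_R}$ are isomorphic. The same isomorphism holds in $G_i$ for almost all $i$. It preserves distances, and it preserves the ratio of $\Pr[T\in\T']$ to the probability of one edge. Proposition~\ref{prop:gap} now gives $\Pr[T\in\T']\le(1-\gamma_0)2^{-t}$, a contradiction.
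\end{proof}

The constants $C$ and $K$ could be computed from the proofs. The proof of Theorem~\ref{thm:binary} uses compactness and gives no value for $n_1$. By Theorems~\ref{thm:large} and~\ref{thm:binary}, the binary conjecture can fail only if $n$ has a small odd prime factor and $B$ is within a bounded distance of a different translate of itself. We do not settle that case. Our last example shows that Theorem~\ref{thm:constant} needs more than the fact that each point lies in only $t$ translates.

\begin{ex}
Fix $a$, and let $m$ be large. Take disjoint sets $M$ and $Y$ of sizes $m$ and $\binom ma$. Let the edges be the sets $Y\cup A$, where $A$ is an $a$-subset of $M$. Every edge has size $t=|Y|+a$, and every point is in at most $t$ edges. Consider the sets which contain $Y$ and at least $(m+a)/2$ points of $M$. Any two of them share an edge, and together they have uniform measure at least
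$$\tfrac14\,2^{-|Y|}=2^{a-2}\,2^{-t}.$$
The factor $2^{a-2}$ is unbounded.
\end{ex}

\end{document}
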